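# Complete Your Square: A Short Proof of Statistical Stability for Sharpness-Aware Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SharpEuler sampler of Gupta, Lim, Yu and Erichson chooses the timesteps of a flow matching model from $M$ calibration trajectories. Their main theorem bounds its Wasserstein error by an oracle term, a calibration term and a smoothing bias. We give a short, self-contained proof of that theorem. Completing one square bounds the excess risk of the calibrated schedule by the squared error of its profile. This identity replaces the Lagrange multiplier argument, both surrogate risks and the intermediate oracle of the original proof. It also removes a factor from the bound, and shows that the calibration term can be taken of order $1/M$.

## 1 Introduction

A flow matching model [7] produces a sample by solving an ODE whose right-hand side is a neural network. When only a few Euler steps are affordable, their placement matters. SharpEuler [6] estimates the mean acceleration along the flow, takes its square root, smooths it, and distributes steps in proportion to the result.

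The main theorem of [6], its *statistical stability guarantee*, says that this random schedule nearly attains the error bound of the best admissible schedule. Its proof treats calibration as empirical risk minimization. The calibrated schedule is shown to minimize an empirical surrogate risk, which is compared with a population surrogate and then with the true risk. The argument occupies one proposition and six lemmas. Yet the schedule is given by an explicit formula, which suggests a question:

> *Can the excess risk be read directly from the formula for the schedule?*

It can. Up to a constant, the true risk is a sum of squares. At the calibrated schedule, these are the squared errors of the estimated profile, so it only remains to bound those errors. App. A discusses earlier work, including a classical relative of this identity in survey sampling.

**Contributions.**

- We prove the guarantee of [6], under its assumptions and with its constants, from one identity and one tail bound (Theorem 3). Both are proved here, and the whole argument is in App. B.2.
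- The same proof removes the factor $G_{\max}/\sqrt{\varepsilon_a}$ from the calibration term and uses only part of the original assumptions.
- A short supplement, which the main proof does not need, gives a calibration term of order $\log(N/\delta)/M$ (Corollary 5).

## 2 Background and Problem Setup

We work in the setting of [6]. Let $T$ be the time-one map of the learned ODE $\dot x=u_\theta(x,t)$, let $p_0$ be the noise distribution, and put $\mu_1=T_\#p_0$. A reference grid divides $[0,1]$ into $N$ intervals of lengths $\Delta_0,\dots,\Delta_{N-1}>0$. Write $D_2=\sum_i\Delta_i^2$.

A *schedule* is a vector $w$ with $w_i>0$ and $\sum_iw_i=1$. It assigns a fraction $w_i$ of the $B$ Euler steps to interval $i$. The resulting sampler is $T_w$, with law $\mu_w=(T_w)_\#p_0$.

Interval $i$ has a local-error coefficient $A_i(x_0)\ge0$, for example the largest acceleration on that interval of the trajectory from $x_0$. The *risk* of a schedule is

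$$
\mathcal J(w)=\sum_i\frac{\mathcal A_i\Delta_i^2}{w_i},\qquad \mathcal A_i=\mathbb E_{x_0\sim p_0}A_i(x_0).
$$

Fix $0<\omega<1/N$. Let $\mathcal W_\omega$ be the set of schedules with every $w_i\ge\omega$, and let $w^\star$ minimize $\mathcal J$ over $\mathcal W_\omega$.

Calibration starts from the averages $\widehat{\mathcal A}_i=\frac1M\sum_{m=1}^MA_i(x_0^{(m)})$. It uses a floor $\varepsilon_a>0$ and smoothing weights $K_\sigma(i,\ell)\ge0$ with $\sum_\ell K_\sigma(i,\ell)=1$. The empirical and population profiles are

$$
\begin{aligned}
\widehat g_i&=\sqrt{\widehat{\mathcal A}_i+\varepsilon_a}, &\qquad \widehat b_i&=\sum_\ell K_\sigma(i,\ell)\,\widehat g_\ell,\\
g_i^\star&=\sqrt{\mathcal A_i+\varepsilon_a}, & b_i^\star&=\sum_\ell K_\sigma(i,\ell)\,g_\ell^\star .
\end{aligned}
$$

The calibrated schedule is

$$
\widehat w_i=\frac{\Delta_i\widehat b_i}{Z},\qquad Z=\sum_\ell\Delta_\ell\widehat b_\ell. \tag{1}
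$$

The bias from flooring and smoothing, written $\beta_{\sigma,\varepsilon_a}$ in [6], is

$$
\beta=\max_i\big|(b_i^\star)^2-\mathcal A_i\big|.
$$

**Problem setup.** Bound the 1-Wasserstein distance $W_1(\mu_{\widehat w},\mu_1)$ in terms of $\mathcal J(w^\star)$, $\beta$ and $M$, with high probability over the calibration samples.

## 3 Why Calibration Is Stable: Two Principles

### 3.1 Algebraic principle: the risk is a sum of squares

> *Principle I: The excess risk is at most a weighted squared distance between the profile $\widehat b$ and the ideal profile $\sqrt{\mathcal A}$.*

**Proposition 1 (Completing the square).** *For every calibration set and every schedule $w$,*

$$
\mathcal J(\widehat w)-\mathcal J(w)\le\sum_i\frac{\Delta_i^2}{\widehat w_i}\Big(\sqrt{\mathcal A_i}-\widehat b_i\Big)^2 .
$$

The proof, in App. B.2, consists of expanding $\sum_i(\Delta_i\sqrt{\mathcal A_i}-Zw_i)^2/w_i$. It uses no optimality property of either schedule. It also does not depend on how $\widehat b$ was produced, so it covers sampling noise, flooring and smoothing together.

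### 3.2 Statistical principle: errors are measured on the square-root scale

> *Principle II: An error of size $e$ in a nonnegative number changes its square root by at most $\sqrt e$.*

Indeed, for $x,y\ge0$ we have $|x-y|\le x+y$, and hence

$$
(x-y)^2\le|x^2-y^2|. \tag{2}
$$

Suppose every $\widehat{\mathcal A}_i$ is within $\eta$ of its mean. Then $\widehat b_i$ is within $\sqrt\eta+\sqrt\beta$ of $\sqrt{\mathcal A_i}$. Proposition 1 squares this error, which gives at most $2(\eta+\beta)$. No Lipschitz constant for the square root is needed.

**Theorem 2 (Informal: statistical stability).** *For bounded local-error coefficients and a stable Euler scheme, with high probability,*

$$
W_1(\mu_{\widehat w},\mu_1)\le\frac{C_{\rm Eul}}{B}\Big[\text{oracle risk}+\frac{2D_2}{\omega}\big(\text{calibration error}+\text{bias}\big)\Big].
$$

The precise statement is Theorem 3 in App. B.1.

## 4 Conclusion

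The stability of SharpEuler follows from completing a square in the true risk, using the normalizing constant of the calibrated schedule. The surrogate optimization problems of the original analysis can be dropped. The direct argument also shows that the excess risk is quadratic in the profile error, which accounts for both the smaller constant and the faster calibration rate.

# Appendix

App. A places the argument among earlier work. App. B states and proves the theorem, and App. C derives the faster rate.

## A Related Work

**Calibrated timestep schedules.** Schedules have been fitted to pretrained models by optimizing error bounds [10] and by dynamic programming [4]. The theorem proved here, with its setting and assumptions, is due to Gupta, Lim, Yu and Erichson [6]. Later work uses SharpEuler as a baseline or as a starting point for schedule search [12, 13]. We know of no proof of its stability guarantee besides the original one.

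**Optimal allocation.** The risk $\mathcal J$ has the form of the variance of a stratified estimator, and the square-root schedule corresponds to Neyman allocation [8]. The loss from a nonoptimal allocation is classically written as a sum of squares [5, Ch. 5A]. Allocations estimated from pilot samples are studied in [3, 11], and [11, Eq. (2.2)] records the two-arm formula. The classical formula is our identity (4) with $\sum_i\Delta_i\sqrt{\mathcal A_i}$ in place of $Z$. We use the empirical constant $Z$ because it cancels the normalization in (1), so we never have to estimate how the weights move.

**Concentration.** Lemma 4 is Bernstein's inequality, proved by the standard exponential-moment method [2, Ch. 2]. App. C uses the variance bound of Bhatia and Davis [1]. The fact that the square root of an empirical mean concentrates at a rate independent of the mean appears, for binomial proportions, in [9].

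**Positioning of this proof.** Three ingredients are shared with [6]: Bernstein's inequality with a union bound, the fact that smoothing is an average, and the coupling by common noise. The rest changes as follows.

| Step in [6] | Here |
|---|---|
| Lagrange multipliers and strict convexity show that $\widehat w$ minimizes an empirical surrogate | Not needed |
| Uniform comparison of the empirical and population surrogates, through an intermediate oracle | Not needed |
| Second uniform comparison, between the population surrogate and $\mathcal J$ | Identity (4), applied to $\mathcal J$ itself |
| Lipschitz estimates for taking square roots and for squaring again | Inequality (2) |

**Limitations.** The scope is that of the original theorem. It concerns the square-root schedule, takes Euler stability as a hypothesis, and measures error against the learned flow rather than the data distribution.

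## B Theoretical Results and Proofs

### B.1 The Main Theorem

The hypotheses are those of [6].

**(A1) Independence.** The points $x_0^{(1)},\dots,x_0^{(M)}$ are independent with law $p_0$.

**(A2) Bounded fluctuations.** There are $R,\nu>0$ such that, for every $i$, $|A_i(x_0)-\mathcal A_i|\le R$ almost surely and $\operatorname{Var}A_i(x_0)\le\nu^2$.

**(A3) Admissibility.** We have $\widehat w\in\mathcal W_\omega$. In addition, the schedule minimizing $\sum_i(b_i^\star)^2\Delta_i^2/w_i$ belongs to $\mathcal W_\omega$, and $\widehat b_i,b_i^\star\le G_{\max}$ for all $i$ on the calibration event considered.

**(A4) Euler stability.** There is $C_{\rm Eul}>0$ such that, for all $w\in\mathcal W_\omega$,

$$
\|T_w(x_0)-T(x_0)\|\le\frac{C_{\rm Eul}}{B}\sum_i\frac{A_i(x_0)\Delta_i^2}{w_i}.
$$

For $\delta\in(0,1)$, set

$$
\eta_M(\delta)=\sqrt{\frac{2\nu^2\log(2N/\delta)}{M}}+\frac{2R\log(2N/\delta)}{3M},
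\qquad
\zeta_M(\delta)=\frac{G_{\max}}{\sqrt{\varepsilon_a}}\,\eta_M(\delta).
$$

**Theorem 3 (Statistical stability).** *Assume (A1)–(A4). With probability at least $1-\delta$ over the calibration samples,*

$$
\begin{aligned}
W_1(\mu_{\widehat w},\mu_1)
&\le\frac{C_{\rm Eul}}{B}\Big[\mathcal J(w^\star)+\frac{2D_2}{\omega}\big(\eta_M(\delta)+\beta\big)\Big]\\
&\le\frac{C_{\rm Eul}}{B}\Big[\mathcal J(w^\star)+\frac{2D_2}{\omega}\big(\zeta_M(\delta)+\beta\big)\Big].
\end{aligned}
\tag{3}
$$

**Remark.** The second line of (3) is exactly the bound of [6]. The first line uses only the condition $\widehat w\in\mathcal W_\omega$ from (A3), and its calibration term does not diverge as $\varepsilon_a\to0$. In both lines, $w^\star$ may be replaced by any schedule, including one outside $\mathcal W_\omega$.

### B.2 Proofs

We prove Proposition 1, then the tail bound, and then the theorem.

*Proof of Proposition 1.* For any schedule $w$, expanding the squares and using $\sum_iw_i=1$ gives

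$$
Q(w):=\sum_i\frac{\big(\Delta_i\sqrt{\mathcal A_i}-Zw_i\big)^2}{w_i}
=\mathcal J(w)-2Z\sum_i\Delta_i\sqrt{\mathcal A_i}+Z^2. \tag{4}
$$

The last two terms do not depend on $w$, and $Q\ge0$. Hence

$$
\mathcal J(\widehat w)-\mathcal J(w)=Q(\widehat w)-Q(w)\le Q(\widehat w).
$$

Substituting $Z\widehat w_i=\Delta_i\widehat b_i$ into $Q(\widehat w)$ gives the claim. ∎

The next lemma is standard, and [6] quotes a version of it. We include a proof so that nothing rests on a citation.

**Lemma 4 (Bernstein).** *Let $\bar U$ be the average of $M$ independent copies of a random variable $U$ with $\mathbb EU=0$, $|U|\le R$ and $\mathbb EU^2\le v$, where $v>0$. For every $L>0$,*

$$
\mathbb P\Big(|\bar U|>\sqrt{\frac{2vL}{M}}+\frac{RL}{3M}\Big)\le2e^{-L}.
$$

*Proof.* Put $s=\sqrt{vM/(2L)}$ and $\lambda=1/(s+R/3)$, so that $1-\lambda R/3=\lambda s>0$. For $k\ge2$ we have $\mathbb E|U|^k\le vR^{k-2}$ and $k!\ge2\cdot3^{k-2}$. Therefore

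$$
\mathbb Ee^{\pm\lambda U}\le1+\frac{\lambda^2v}{2}\sum_{j\ge0}\Big(\frac{\lambda R}{3}\Big)^j=1+\frac{\lambda v}{2s}\le e^{\lambda v/(2s)}.
$$

By independence and Markov's inequality, $\mathbb P(\pm\bar U>t)\le e^{-\lambda M(t-v/(2s))}$ for each sign. This equals $e^{-L}$ at

$$
t=\frac{v}{2s}+\Big(s+\frac R3\Big)\frac LM=\sqrt{\frac{2vL}{M}}+\frac{RL}{3M}. \qquad ∎
$$

*Proof of Theorem 3.* Let $r=\max_i|\widehat g_i-g_i^\star|$. Smoothing takes averages, so $|\widehat b_i-b_i^\star|\le r$. By (2), $|b_i^\star-\sqrt{\mathcal A_i}|\le\sqrt\beta$. Thus $|\widehat b_i-\sqrt{\mathcal A_i}|\le r+\sqrt\beta$ for every $i$.

Fix the calibration set and draw a fresh $x_0\sim p_0$. The pair $(T_{\widehat w}(x_0),T(x_0))$ is a coupling of $\mu_{\widehat w}$ and $\mu_1$. Applying (A4), and then Proposition 1 with $\widehat w_i\ge\omega$, we obtain

$$
\begin{aligned}
W_1(\mu_{\widehat w},\mu_1)
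&\le\mathbb E_{x_0}\|T_{\widehat w}(x_0)-T(x_0)\|
\le\frac{C_{\rm Eul}}{B}\,\mathcal J(\widehat w)\\
&\le\frac{C_{\rm Eul}}{B}\Big[\mathcal J(w^\star)+\frac{D_2}{\omega}\big(r+\sqrt\beta\big)^2\Big].
\end{aligned}
\tag{5}
$$

By (A1) and (A2), Lemma 4 applies to each $U=A_i(x_0)-\mathcal A_i$ with $v=\nu^2$ and $L=\log(2N/\delta)$. By (2) and a union bound over the $N$ intervals, with probability at least $1-\delta$,

$$
r^2\le\max_i|\widehat{\mathcal A}_i-\mathcal A_i|\le\eta_M(\delta).
$$

Since $(r+\sqrt\beta)^2\le2(r^2+\beta)$, the first line of (3) follows from (5). The second line follows because $G_{\max}\ge b_0^\star\ge\sqrt{\varepsilon_a}$, so that $\eta_M(\delta)\le\zeta_M(\delta)$. ∎

## C Additional Results

The bound (5) is deterministic, so any better estimate of $r$ improves the theorem. Nonnegativity of the coefficients $A_i$ supplies one.

**Corollary 5 (Faster calibration rate).** *Assume (A1), (A2), (A4) and $\widehat w\in\mathcal W_\omega$. With probability at least $1-\delta$,*

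$$
W_1(\mu_{\widehat w},\mu_1)\le\frac{C_{\rm Eul}}{B}\left[\mathcal J(w^\star)+\frac{D_2}{\omega}\left(\sqrt{\frac{8R\log(2N/\delta)}{3M}}+\sqrt\beta\right)^{2}\right].
$$

*In particular, the bound of [6] holds with $\zeta_M(\delta)$ replaced by $8R\log(2N/\delta)/(3M)$.*

*Proof.* The centered variable $U=A_i(x_0)-\mathcal A_i$ lies in $[-\mathcal A_i,R]$. Taking expectations in $(R-U)(U+\mathcal A_i)\ge0$ gives $\mathbb EU^2\le R\mathcal A_i\le R(g_i^\star)^2$.

Put $L=\log(2N/\delta)$, $q=RL/M$ and $d_i=|\widehat g_i-g_i^\star|$. Apply Lemma 4 with $v=R(g_i^\star)^2$ and take a union bound. With probability at least $1-\delta$, for all $i$,

$$
d_i(\widehat g_i+g_i^\star)=|\widehat{\mathcal A}_i-\mathcal A_i|\le g_i^\star\sqrt{2q}+\frac q3 .
$$

Multiply by $d_i/(\widehat g_i+g_i^\star)$. Both $g_i^\star$ and $d_i$ are at most $\widehat g_i+g_i^\star$, so

$$
d_i^2\le d_i\sqrt{2q}+\frac q3\le\frac{d_i^2}{2}+q+\frac q3 .
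$$

Hence $r^2\le8q/3$. Inserting this into (5) proves the displayed bound, and $(r+\sqrt\beta)^2\le2(r^2+\beta)$ gives the last claim. ∎

**Remark.** Expanding the square in Corollary 5 gives $\beta+O\big(\sqrt{\log(2N/\delta)/M}\big)$ as $M\to\infty$, for fixed $R$ and $\beta$. This also yields the asymptotic form displayed after the theorem in [6], where the bias has coefficient $C_{\rm Eul}D_2/(B\omega)$, without the factor $2$.
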